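# Truthful Data Acquisition from Multi-Source Sellers Takes exp(Θ(dδ/ε)) Attribution Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Ilyas, Saberi and Velegkas (2026) model a data buyer who learns the marginal value of data through an approximate *attribution oracle* and who buys from sellers owning one source each. We ask how many oracle calls truthfulness requires when a seller owns $d$ sources. For an oracle with error $\delta$ and a target excess loss of $\epsilon$ per seller, the answer is $\exp(\Theta(d\delta/\epsilon))$, up to polynomial factors. The lower bound covers every mechanism that is truthful in expectation. It holds for a single seller and a well-conditioned convex loss on a cube, where optimization alone takes a number of calls independent of $d$. An exactly sampled exponential mechanism attains the bound. Approximate truthfulness has a floor as well: limiting the gain from misreporting to $6\delta$ takes $O(\delta^{-2})$ calls, while limiting it to a small constant times $\delta$, with bounded payments, takes exponentially many.

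## 1. Introduction

A buyer of training data rarely knows exactly what another batch from a given source is worth. Proxy models, influence functions and quality classifiers supply estimates, and repeating an estimate does not remove its bias. Ilyas et al. (2026) capture these tools by an oracle that returns the gradient of the buyer's loss up to a bounded, possibly systematic, error. They show that optimizing with such an oracle can break the monotonicity on which truthful payments depend. They then use regularization to recover approximate truthfulness.

In their model each seller has one source and one private cost. A publisher or a labeling vendor, however, offers a whole catalog and can misreport all of its costs together. This motivates our question:

> *How much attribution does truthfulness require when one seller owns many sources?*

Ownership has no effect on the optimization problem, and gradient descent tolerates a small oracle error in any dimension. We show that ownership has an exponential effect on the mechanism design problem, and we determine the exponent up to a constant factor.

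### 1.1. Informal model

There are $k$ sellers with $d$ sources each. Units are chosen so that an entire catalog costs its owner at most $1$ to produce. The interaction has three steps.

1. The buyer commits to a mechanism.
2. Each seller reports a cost for each of its sources.
3. The mechanism adaptively queries an oracle with error $\delta$, then chooses quantities and payments.

The buyer wants model loss plus data cost to be within $\epsilon$ per seller of the optimum.

### 1.2. Informal Results

**Truthfulness has an exponential price.** Every mechanism that is truthful in expectation makes $\exp(\Omega(d\delta/\epsilon))$ calls, up to a factor of order $\delta$ (Theorem 1). This holds even if payments are computed for free.

**The exponent is tight.** An exactly truthful mechanism makes $\exp(O(d\delta/\epsilon))$ calls, times a polynomial (Theorem 3). For fixed $k$ and $\epsilon$, polynomially many calls therefore suffice precisely when $\delta=O(\epsilon\log d/d)$. Without incentives, $\delta$ can be a constant fraction of $\epsilon$.

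**Approximate truthfulness stops at the oracle's error.** Gradient descent with a simple payment is $6\delta$-truthful (Proposition 1). The exponential lower bound applies as soon as $6$ is replaced by a small enough constant. No choice of regularizer or stopping rule avoids it.

**Regression is already hard.** For A-optimal linear regression with two covariates, accessed only through the oracle, truthfulness requires $\exp(\Omega(\delta^4d))$ calls, again up to a factor of order $\delta$ (Theorem 2).

### 1.3. Overview of Techniques

The hard loss has a ridge of height $A$ in a hidden direction $v$, and the seller's costs push the purchase onto the ridge. An envelope argument shows that a nearly efficient, nearly truthful mechanism must give this seller noticeably less profit when $A=1$ than when $A=0$.

We show that a mechanism making few calls cannot do so, even though it can easily learn both $v$ and $A$. Let $v'$ differ from $v$ on a random $\rho$ fraction of the coordinates. A smoothed maximum of the two ridges is a legitimate convex loss, and each ridge conceals the other. A run that knows only $v$ needs $e^{\Omega(\rho d)}$ calls to notice $v'$, and conversely. This concealment uses none of the oracle's error allowance.

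We spend the allowance on showing slightly different heights to the two runs. The two seller types are close, so truthfulness forces their profits to differ by only $O(\epsilon\rho)$. Repeating the comparison $O(\epsilon/\delta)$ times moves $A$ from $0$ to $1$. This gives a contradiction when $\rho$ is a small multiple of $\delta/\epsilon$.

The upper bound combines known tools. Integrating the oracle assigns each bundle an estimated loss that does not depend on the report. We then sample exactly from the associated Gibbs distribution.

### 1.4. Related work

**Data procurement.** We take the oracle model and the question of trading compute against truthfulness from Ilyas et al. (2026). Their incentive results concern $d=1$, and our lower bounds do not contradict them. Hu et al. (2026) study a different obstacle, the unknown quality of the providers' data.

**Black-box reductions.** The closest lower bound is that of Gergatsouli et al. (2019). They use two hidden overlapping sets to show that making an arbitrary allocation algorithm truthful for one additive buyer requires stretched-exponentially many queries. Chawla et al. (2012) and Banihashem et al. (2026) give single-parameter impossibilities. In these results the feasible set is unknown to the mechanism. Pass and Seth (2014) remove that restriction under cryptographic assumptions. Here the feasible set is a known cube, the objective is convex, the bound is unconditional, and the exponent is matched. On the positive side, Dughmi and Roughgarden (2010) obtain truthfulness for packing problems from solvers of inverse-polynomial accuracy. Corollary 2 shows that a comparable demand on accuracy is necessary in our setting.

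**Value queries.** Dobzinski (2011) and Dughmi and Vondrák (2011) separate truthful mechanisms from algorithms for submodular valuations given by value oracles. The latter amplify a small indistinguishability gap over many steps, as we do. Our reports consist of $d$ explicit numbers.

**Inexact optimization and sampling.** Hiding a direction by concentration is standard; see Singer and Vondrák (2015) for erroneous value oracles. There, optimization itself is hard. Our mechanism uses the exponential mechanism (McSherry and Talwar, 2007), whose truthfulness is due to Huang and Kannan (2012). Its analysis follows Applegate and Kannan (1991) and Kalai and Vempala (2006). The exact sampling step is from Göbel et al. (2024), and the sampled payments follow Archer et al. (2003). The main new ingredient is the lower bound, which shows that this combination has the optimal exponent.

## 2. Formal Model

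**Definitions and setup.** Let $K=[0,1]^d$. Seller $i\in[k]$ has private costs $c_i\in K$. The vector $x_i\in K$ lists the fraction bought of each of its sources. On both $\mathbb R^d$ and $\mathbb R^{kd}$ we use
$$\langle x,y\rangle=\frac1d\sum_jx_jy_j .$$
Norms, gradients, smoothness and strong convexity refer to this inner product, so $K$ has diameter $1$. We write $\mathbf 1$ for the all-ones vector.

### 2.1. The data acquisition problem

Let $\mathcal F$ be the class of convex $C^1$ losses $f:K^k\to\mathbb R$ whose gradients have all coordinates in $[-1,1]$. Let $\mathcal F_{\mu,\kappa}$ contain those that are $\mu$-strongly convex and $\kappa\mu$-smooth. The benchmark is
$$\mathrm{OPT}(c)=\min_{x\in K^k}\ f(x)+\langle c,x\rangle .$$
The *excess* of $x$ is $f(x)+\langle c,x\rangle-\mathrm{OPT}(c)$. Thus we cap the stock of each source and put data cost in the objective, whereas the formal model of Ilyas et al. constrains data cost by a budget.

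**Definition 1** (Attribution oracle). *A $\delta$-oracle for $f$ is a measurable map $O:K^k\to\mathbb R^{kd}$ with $\|O(x)-\nabla f(x)\|\le\delta$ for all $x$. An* instance *of a class of losses is a pair $(f,O)$ in which $f$ belongs to the class and $O$ is a $\delta$-oracle for $f$.*

For one seller, $\delta$ bounds the root-mean-square error in the sources' marginal values.

### 2.2. The mechanism design problem

A mechanism knows the class and the parameters. It receives reports, makes adaptive randomized oracle calls, and outputs quantities $X\in K^k$ and payments $p\in\mathbb R^k$. Seller $i$ earns $p_i-\langle c_i,X_i\rangle$. Computation between calls, including exact real arithmetic, is free.

**Definition 2.** *The following properties are required on every instance of the class.*

- *A mechanism is* $\xi$-truthful *if, whatever the others report, misreporting raises a seller's expected profit by at most $\xi$. It is* truthful *if $\xi=0$.*
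- *It is* $\epsilon$-efficient *if truthful reports always give expected excess at most $k\epsilon$.*
- *It is* ex-post individually rational (IR) *if a truthful seller's realized profit is never negative.*
- *It* makes $T$ calls *if its expected number of calls is at most $T$ at every report profile.*

Deterministic and universally truthful mechanisms are special cases.

## 3. Main Results and Proof Overviews

Complete proofs are in the appendices. The results are asymptotic, and we have not optimized constants.

### 3.1. The limits of inexpensive mechanisms

**What does gradient descent achieve?** Paying the seller an estimate of the loss reduction aligns incentives up to the oracle's error.

**Proposition 1.** *For $k=1$ and $\delta\le1/4$, there is a deterministic, ex-post IR mechanism for $\mathcal F$ that is $2\delta$-efficient and $6\delta$-truthful. It has $|p|\le3$ and makes $O(\delta^{-2})$ calls.*

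**Can the remaining incentive be removed?** Doing so requires exponentially many calls.

**Theorem 1** (Lower bound). *There are absolute constants $a,C>0$ with the following property. Let $k\ge1$, let $d$ be even, and suppose $C\epsilon/d\le\delta\le\epsilon\le1/C$. Put $\mu=2^{18}\epsilon$. Consider an $\epsilon$-efficient mechanism for $\mathcal F_{\mu,6}$ that makes $T$ calls.*

*(a) If it is $a\delta$-truthful and always has $|p_i|\le P$, where $P\ge1$, then*
$$T\ge\frac{a\delta}{P}\exp(a\,d\delta/\epsilon).$$

*(b) If it is truthful, then $T\ge a\delta\exp(a\,d\delta/\epsilon)$. Here payments may be unbounded and may use full knowledge of the instance, with $T$ counting only the calls made for the allocation.*

*Both parts remain true if the oracle errs by at most $\delta$ in every coordinate and also returns $f(x)$ to within $\delta$.*

Appendix B.1 turns the argument of Section 1.3 into a general inequality (Lemma 3). Appendix B.2 constructs the ridges.

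**Does the obstruction need a specially designed loss?** It also occurs for the A-optimal regression objective. Let $\mathcal F_{\rm reg}$ consist of the losses
$$f(x)=\operatorname{tr}\Big[\Big(I+\frac1d\sum_{j=1}^dx_j\Sigma_j\Big)^{-1}\Big],$$
where the $\Sigma_j$ are diagonal $2\times2$ matrices with $\frac12I\preceq\Sigma_j\preceq\frac32I$. The identity represents data the buyer already holds. Unlike in the regression example of Ilyas et al., the buyer learns about the $\Sigma_j$ only through the oracle.

**Theorem 2** (Regression). *There are absolute constants $a,C,\epsilon_0>0$ with the following property. Let $k=1$, let $d$ be even, and suppose $Cd^{-1/4}\le\delta\le1$. Then conclusions (a) and (b) of Theorem 1 hold for every $\epsilon_0$-efficient mechanism for $\mathcal F_{\rm reg}$, with $\exp(a\delta^4d)$ in place of $\exp(ad\delta/\epsilon)$.*

In this proof (Appendix B.3), the oracle's error must also conceal the two directions from each other. This accounts for the weaker exponent.

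### 3.2. A matching mechanism

**Can the bound be attained?** Suppose first that $k=1$. For an integer $M\geq1$, define
$$\tilde f(x)=\frac1M\sum_{\ell=1}^M\big\langle O(\ell x/M),x\big\rangle. \tag{1}$$
This function need not be convex. What matters for incentives is that every run uses the same function.

---

**Algorithm 1** Exponential mechanism with an attribution oracle

**Require:** report $c\in K$, target $\epsilon$, oracle $O$

1. Set $\beta=20d/\epsilon$ and $M=\lceil2\beta\rceil$. Let $\Gamma$ be the set of centers of the $M^d$ cubes of side $1/M$ that tile $K$.
2. Sample $X$ exactly from $\nu_c(x)\propto\exp(-\beta(\tilde f(x)+\langle c,x\rangle))$ on $\Gamma$.
3. Draw $\tau$ uniformly from $[0,1]$ and sample $X'\sim\nu_{c+\tau(\mathbf 1-c)}$.
4. Buy $X$ and pay $\langle c,X\rangle+\langle\mathbf 1-c,X'\rangle$.

---

**Theorem 3** (Upper bound). *Let $\epsilon\le1$. In each of the following cases there is a truthful, ex-post IR, $\epsilon$-efficient mechanism with payments in $[0,1]$.*

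*(a) For $\mathcal F$ with $k=1$ and $\delta\le\epsilon/8$, it makes $\mathrm{poly}(d/\epsilon)\exp(80\,d\delta/\epsilon)$ calls.*

*(b) For $\mathcal F_{\mu,\kappa}$ with any $k$ and $\delta\le\epsilon/(24\kappa^2)$, it makes $\mathrm{poly}(k\kappa d/\epsilon)\exp(240\,\kappa^2d\delta/\epsilon)$ calls.*

The distribution $\nu_c$ is within a factor $e^{O(1+\beta\delta)}$ of a log-concave one, and this factor controls the cost of sampling. For several sellers, we run Algorithm 1 once per seller after minimizing over the others' quantities. The proof is in Appendix C.

**Corollary 1.** *In the setting of Theorem 1, suppose also that $\delta\le\epsilon/864$. The optimal number of calls $T^\star$ of a truthful, $\epsilon$-efficient mechanism satisfies*
$$\log T^\star=\Theta(d\delta/\epsilon)\pm O(\log(kd/\epsilon)).$$
*For $k=1$, the same holds for the whole class $\mathcal F$.*

This is immediate from Theorems 1(b) and 3.

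**Should the buyer use more calls or better ones?** Ilyas et al. let the buyer choose the accuracy of each call, and they analyze power-law costs. Under such costs, truthfulness forces the budget to grow with the catalog.

**Corollary 2.** *Fix $q>0$ and a sufficiently small $\epsilon>0$. Suppose a call at accuracy $\delta'\in(0,1]$ costs $(\delta')^{-q}$. A truthful, $\epsilon$-efficient mechanism for $\mathcal F$ with $k=1$ and a hard compute budget $B$ must have $B=\Omega((d/\log d)^q)$.*

Without incentives, Proposition 1 gives a sufficient budget that does not depend on $d$.

## 4. Conclusion

With a biased attribution oracle, the cost of truthfulness is governed by the size of a seller's catalog times the ratio of oracle error to target accuracy. The number of sellers enters only polynomially. Two questions remain open. We do not know the correct power of $\delta$ in the exponent for regression. We also do not know whether universally truthful mechanisms can attain the bound of Theorem 3.

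## Impact Statement

This work is theoretical. Its lower bounds concern worst-case oracle errors and do not establish that any particular deployed attribution method can be exploited.

## References

- Applegate, D. and Kannan, R. Sampling and integration of near log-concave functions. *STOC*, 1991.
- Archer, A., Papadimitriou, C., Talwar, K., and Tardos, É. An approximate truthful mechanism for combinatorial auctions with single parameter agents. *SODA*, 2003.
- Banihashem, K., Hajiaghayi, M., and Lucier, B. Query lower bounds for black-box dominant-strategy truthful reductions. arXiv:2612.35189, 2026.
- Chawla, S., Immorlica, N., and Lucier, B. On the impossibility of black-box transformations in mechanism design. *STOC*, 2012. arXiv:1109.2067.
- Dobzinski, S. An impossibility result for truthful combinatorial auctions with submodular valuations. *STOC*, 2011.
- Dughmi, S. and Roughgarden, T. Black-box randomized reductions in algorithmic mechanism design. *FOCS*, 2010.
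- Dughmi, S. and Vondrák, J. Limitations of randomized mechanisms for combinatorial auctions. *FOCS*, 2011.
- Dyer, M. and Frieze, A. Computing the volume of convex bodies: a case where randomness provably helps. *Proc. Symposia in Applied Mathematics* 44, 1991.
- Gergatsouli, E., Lucier, B., and Tzamos, C. The complexity of black-box mechanism design with priors. *EC*, 2019.
- Göbel, A., Liu, J., Manurangsi, P., and Pappik, M. Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882, 2024.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- Holmström, B. Groves' scheme on restricted domains. *Econometrica*, 1979.
- Hu, Y., Wainwright, M. J., and Bates, S. Buying data of unknown quality: statistical information procurement auctions. arXiv:2604.08821, 2026.
- Huang, Z. and Kannan, S. The exponential mechanism for social welfare: private, truthful, and nearly optimal. *FOCS*, 2012.
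- Ilyas, A., Saberi, A., and Velegkas, G. A theory of data acquisition and pricing at scale. *ICML*, 2026.
- Kalai, A. and Vempala, S. Simulated annealing for convex optimization. *Mathematics of Operations Research*, 2006.
- Lovász, L. and Simonovits, M. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms*, 1993.
- McSherry, F. and Talwar, K. Mechanism design via differential privacy. *FOCS*, 2007.
- Pass, R. and Seth, K. On the impossibility of black-box transformations in mechanism design. *SAGT*, 2014.
- Sinclair, A. and Jerrum, M. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 1989.
- Singer, Y. and Vondrák, J. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS*, 2015.

# A. Preliminaries

We use three published results.

**Fact 1** (Hoeffding, 1963). *Take $s$ values in $[-1,1]$, drawn independently or sampled without replacement from a finite list. Their mean differs from its expectation by more than $b$ with probability at most $2e^{-sb^2/2}$.*

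**Fact 2** (Dyer and Frieze, 1991; Lovász and Simonovits, 1993). *Let $\pi$ have a log-concave density on a convex body of Euclidean diameter $D$. Every measurable partition $S_1,S_2,S_3$ of the body satisfies*
$$\pi(S_3)\ge\frac{2\,\mathrm{dist}(S_1,S_2)}{D}\min\{\pi(S_1),\pi(S_2)\}.$$

**Fact 3** (Sinclair and Jerrum, 1989). *Let $Q$ be a finite, lazy, irreducible, reversible chain with stationary law $\nu$. Define its conductance by $\Phi=\min_{0<\nu(S)\le1/2}\sum_{x\in S,y\notin S}\nu(x)Q(x,y)/\nu(S)$. Then, for all states $x,y$,*
$$|Q^t(x,y)/\nu(y)-1|\le(1-\Phi^2/2)^t/\min\nu .$$

The following lemma supplies payments in both the lower and the upper bounds.

**Lemma 1** (Payments from a second run). *Consider a single-seller allocation rule with mean allocation $\bar x(c)$. Suppose that on each instance some function $\Psi$ satisfies*
$$\Psi(c)\ge\Psi(\hat c)-\langle c-\hat c,\bar x(\hat c)\rangle\qquad\text{for all }c,\hat c\in K. \tag{2}$$
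*On report $c$, let $X$ be the rule's output. Let $X'$ be its output on $c+\tau(\mathbf 1-c)$, with $\tau$ uniform on $[0,1]$. Then buying $X$ and paying $\langle c,X\rangle+\langle\mathbf 1-c,X'\rangle$ is truthful and ex-post IR, and the payment lies in $[0,1]$.*

*Proof.* By (2), $\Psi$ is convex and Lipschitz, with subgradient $-\bar x(c)$ at $c$. Integrating along the segment from $c$ to $\mathbf 1$ gives
$$\mathbb E\langle\mathbf 1-c,X'\rangle=\Psi(c)-\Psi(\mathbf 1).$$
A seller with cost $c$ who reports $\hat c$ therefore expects
$$\Psi(\hat c)-\langle c-\hat c,\bar x(\hat c)\rangle-\Psi(\mathbf 1).$$
By (2), this is maximized at $\hat c=c$. The realized truthful profit is $\langle\mathbf 1-c,X'\rangle\ge0$. The payment is nonnegative and at most $\langle c,\mathbf 1\rangle+\langle\mathbf 1-c,\mathbf 1\rangle=1$. ∎

# B. Omitted Proofs of the Lower Bounds

## B.1. Ladders of instances

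In this subsection $k=1$ and $n=d/2$. Let $\mathcal V$ be the set of vectors
$$v=(\sigma_1,-\sigma_1,\dots,\sigma_n,-\sigma_n),\qquad\sigma\in\{\pm1\}^n.$$
They satisfy $\|v\|=1$ and $\langle v,\mathbf 1\rangle=0$. For $x\in K$ put
$$z_v(x)=2\langle v,x\rangle=\frac1n\sum_{j=1}^n\sigma_j(x_{2j-1}-x_{2j})\in[-1,1].$$

Fix $\lambda\in(0,1/4]$ and $b,\rho\in(0,1)$, with $\rho n$ an integer. We use the costs
$$c_{v,t}=\tfrac12\mathbf 1-2\lambda tv\in K,\qquad t\in[0,1].$$
They satisfy $\langle c_{v,t},x\rangle=\frac12\langle\mathbf 1,x\rangle-\lambda tz_v(x)$.

Call $v,v'\in\mathcal V$ *neighbors* if their sign vectors differ in exactly $\rho n$ places. For neighbors define
$$r(x)=\tfrac12\big(z_v(x)-z_{v'}(x)\big)\in[-\rho,\rho].$$
A point $x$ is *typical for $(v,v')$* if $|r(x)-\rho z_v(x)|\le\rho b$. Exchanging the roles of the two vectors, $x$ is typical for $(v',v)$ if $|r(x)+\rho z_{v'}(x)|\le\rho b$.

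Fix $v$ and $x$, and let $v'$ be a uniform neighbor of $v$. Then $r(x)/\rho$ is the mean of $\rho n$ terms sampled without replacement from the terms whose mean is $z_v(x)$. Put $\theta=2e^{-\rho nb^2/2}$. Fact 1 gives
$$\Pr_{v'}[x\text{ is not typical for }(v,v')]\le\theta,\qquad \Pr_{v\sim\mathcal V}[|z_v(x)|>b]\le\theta. \tag{3}$$

**Definition 3.** *A* ladder *with $N$ steps and gap $G$ is a family of instances $(f_{v,A},O_{v,A})$, indexed by $v\in\mathcal V$ and $A\in\{0,1/N,\dots,1\}$, with the following properties. Write $A^+=A+1/N$.*

- **(L1)** *The oracle $O_{v,0}$ does not depend on $v$. Moreover, $O_{v,1}(x)=O_{v,0}(x)$ whenever $|z_v(x)|\le b$.*
- **(L2)** *For all neighbors $v,v'$ and all $A<1$, the class has a* bridge *instance. Its oracle equals $O_{v,A}$ at points typical for $(v,v')$, and equals $O_{v',A^+}$ at points typical for $(v',v)$.*
- **(L3)** *Let $D_{v,A}=\mathrm{OPT}(c_{v,0})-\mathrm{OPT}(c_{v,1})$, computed for the loss $f_{v,A}$. Then $D_{v,0}-D_{v,1}\ge G$ for all $v$.*

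The oracles here may return values as well as gradients. We first prove an approximate form of the classical fact that efficiency and truthfulness determine profit differences (Holmström, 1979).

**Lemma 2** (Envelope). *Fix an instance, a vector $v$, an integer $m\ge1$, and a $\xi$-truthful mechanism. Let $U_\ell$ and $e_\ell$ be the expected truthful profit and the expected excess at cost $c_{v,\ell/m}$. Then*
$$\Big|U_m-U_0-\big(\mathrm{OPT}(c_{v,0})-\mathrm{OPT}(c_{v,1})\big)\Big|\le\frac{2\lambda}m+m\xi+\sum_{\ell=0}^me_\ell .$$

*Proof.* Let $V_\ell=-\mathrm{OPT}(c_{v,\ell/m})$. Let $s_\ell=\lambda\,\mathbb E z_v(X)\in[-\lambda,\lambda]$, where $X$ is the allocation at that cost. Truthfulness between consecutive types gives
$$s_\ell/m-\xi\le U_{\ell+1}-U_\ell\le s_{\ell+1}/m+\xi .$$
Evaluating each type's allocation at the other type's cost gives
$$s_\ell/m-e_\ell\le V_{\ell+1}-V_\ell\le s_{\ell+1}/m+e_{\ell+1}.$$
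Subtract these bounds in both orders and sum over $\ell$. The terms involving $s$ telescope to $(s_m-s_0)/m\le2\lambda/m$. ∎

Let $\mathcal D$ be the distribution of the instance $(f_{v,A},O_{v,A})$ together with the cost $c_{v,\ell/m}$. Here $v\in\mathcal V$, $A\in\{0,1\}$ and $\ell\in\{0,\dots,m\}$ are independent and uniform.

**Lemma 3** (Ladder inequality). *Suppose the class has a ladder. Consider a $\xi$-truthful mechanism that makes $T$ calls, has $|p|\le P$ with $P\ge1$, and has average excess at most $\epsilon$ under $\mathcal D$. Then*
$$G\le\frac{4\lambda}m+2m\xi+2(m+1)\epsilon+N(2\lambda\rho+\xi)+9NPT\theta. \tag{4}$$

*Proof.* Let $u(A,t)$ be the expected truthful profit at cost $c_{v,t}$ with oracle $O_{v,A}$, averaged over $v$. Realized profits lie in $[-P-1,P]$, an interval of length at most $3P$.

*Step 1: profits at $t=0$ are close.* Run the mechanism on report $c_{v,0}=\frac12\mathbf 1$ with oracle $O_{v,0}$. By (L1), its queries are independent of $v$. By (3), the probability that some query has $|z_v|>b$ is at most $T\theta$. Outside that event, the run with oracle $O_{v,1}$ and the same coins is identical. Hence
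$$|u(1,0)-u(0,0)|\le3PT\theta. \tag{5}$$

*Step 2: one step of the ladder barely lowers profit.* Fix $A<1$. Draw a uniform ordered pair of neighbors $(v,v')$, and let $U^{\rm br}$ denote expected truthful profit on its bridge. The type $c_{v',1}$ may report $c_{v,1}$. The two types' costs for any bundle $x$ differ by $2\lambda|r(x)|\le2\lambda\rho$. Therefore
$$U^{\rm br}(c_{v',1})\ge U^{\rm br}(c_{v,1})-2\lambda\rho-\xi. \tag{6}$$

Now consider the run on report $c_{v,1}$ with oracle $O_{v,A}$. Given $v$, its queries are independent of $v'$. By (3), they are all typical for $(v,v')$, except with probability at most $T\theta$. When they are, (L2) shows that the run on the bridge with the same report and coins is identical. So
$$|\mathbb E\,U^{\rm br}(c_{v,1})-u(A,1)|\le3PT\theta.$$
Given $v'$, the vector $v$ is a uniform neighbor of $v'$. The same argument therefore gives
$$|\mathbb E\,U^{\rm br}(c_{v',1})-u(A^+,1)|\le3PT\theta.$$
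Average (6) and sum over the $N$ steps to obtain
$$u(0,1)-u(1,1)\le N(2\lambda\rho+\xi+6PT\theta). \tag{7}$$

*Step 3: efficiency requires profit to fall.* Apply Lemma 2 for $A=0$ and $A=1$, and average over $v$. The $2(m+1)$ averaged excesses sum to at most $2(m+1)\epsilon$. By (L3),
$$G\le[u(0,1)-u(0,0)]-[u(1,1)-u(1,0)]+\frac{4\lambda}m+2m\xi+2(m+1)\epsilon .$$
Substituting (5) and (7), and using $6N+3\le9N$, proves (4). ∎

## B.2. Proof of Theorem 1

Take $C=2^{26}$ and $a=2^{-34}$. Set
$$\lambda=2^{16}\epsilon,\qquad b=\tfrac18,\qquad m=256,\qquad N=\lceil\lambda/\delta\rceil,\qquad\rho n=\Big\lfloor\frac n{256N}\Big\rfloor .$$
Then $\lambda\le1/6$, $\rho\le1/8$ and $N\le2\lambda/\delta$. Also $n/(256N)\ge2^{-26}d\delta/\epsilon\ge1$, so
$$\rho n\ge2^{-27}d\delta/\epsilon. \tag{8}$$

*Step 1: the losses.* Write $w=2x-\mathbf 1\in[-1,1]^d$, so that $z_v(x)=\langle v,w\rangle$. Call a function $g(w)$ *tame* if it is convex and $5$-smooth and its gradient has all coordinates in $[-\frac12,\frac12]$. Define
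$$f[g](x)=-\tfrac12\langle\mathbf 1,x\rangle+\lambda\big(\tfrac12\|w\|^2+g(w)\big).$$
Its gradient in $x$ is $-\frac12\mathbf 1+2\lambda(w+\nabla g(w))$. For tame $g$, all coordinates of this gradient lie in $[-1,0]$. Moreover, $f[g]$ is $4\lambda$-strongly convex and $24\lambda$-smooth. Since $\mu=4\lambda$, we have $f[g]\in\mathcal F_{\mu,6}$.

Let $\phi(s)=\frac12\max\{s-\frac12,0\}^2$. For $A\in[0,1]$, the function $A\phi(\langle v,w\rangle)$ is tame. Put
$$f_{v,A}=f[A\phi(\langle v,\cdot\rangle)],$$
and let $O_{v,A}$ return its exact value and gradient. Property (L1) holds because $\phi$ and $\phi'$ vanish on $(-\infty,\frac12]$.

*Step 2: the gap.* At cost $c_{v,t}$ the objective is $\lambda(\frac12\|w\|^2+A\phi(z_v)-tz_v)$. Subject to $z_v=z$, the norm of $w$ is minimized at the feasible point $w=zv$. Hence
$$\mathrm{OPT}(c_{v,t})=\lambda\min_{|z|\le1}\big(\tfrac12z^2+A\phi(z)-tz\big).$$
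For $t=0$ this equals $0$. For $t=1$ and $A=0$, the minimizer is $z=1$ and the value is $-\lambda/2$. For $t=1$ and $A=1$, the minimizer is $z=3/4$ and the value is $-7\lambda/16$. So (L3) holds with $G=\lambda/16$.

*Step 3: the bridge.* Fix neighbors $v,v'$, and put $v_\pm=(v\pm v')/2$. These two vectors have disjoint supports and entries in $\{0,\pm1\}$. We have $\|v_-\|^2=\rho$ and $r=\langle v_-,w\rangle$. Let
$$H(r)=\begin{cases}|r|,&|r|\ge\rho b,\\ (r^2+\rho^2b^2)/(2\rho b),&|r|<\rho b.\end{cases}$$
This function is convex and $C^1$. Its derivative is bounded by $1$ and is $1/(\rho b)$-Lipschitz. Define
$$\psi(w)=\langle v_+,w\rangle+H(\langle v_-,w\rangle),\qquad g=\phi\circ\psi .$$
Thus $\psi$ is a smoothed version of $\max\{z_v,z_{v'}\}$.

We check that $g$ is tame.

- It is convex, because $\psi$ is convex and $\phi$ is convex and nondecreasing.
- We have $\psi\le(1-\rho)+\rho=1$. Hence $0\le g\le\frac18$ and $0\le\phi'(\psi)\le\frac12$.
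- The gradient $\nabla\psi=v_++H'(r)v_-$ has coordinates in $[-1,1]$. Hence $\psi$ is $1$-Lipschitz, and $\nabla g$ has coordinates in $[-\frac12,\frac12]$.
- The Lipschitz constant of $\nabla\psi$ is at most $\|v_-\|^2/(\rho b)=8$. That of $\nabla g=\phi'(\psi)\nabla\psi$ is therefore at most $1+\frac12\cdot8=5$.

The bridge has true loss $f[Ag]$. Its oracle returns the value and gradient of $f[Ag]$ where $r\ge0$, and those of $f[A^+g]$ where $r<0$. The error is at most $\lambda/N\le\delta$ in each gradient coordinate and at most $\lambda/(8N)$ in the value. So the bridge is a valid instance.

To verify (L2), let $x$ be typical for $(v,v')$.

- If $z_v\ge\frac14$, then $r\ge\rho(z_v-b)\ge\rho b>0$. Hence $\psi=z_v$ and $\nabla\psi=v$, and the oracle uses height $A$.
- If $z_v<\frac14$, then $\psi=z_v+H(r)-r<\frac14+2\rho\le\frac12$. Both $g$ and $\phi(z_v)$ vanish at $x$, together with their gradients.

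In either case the answer is $O_{v,A}(x)$. Exchanging $v$ and $v'$ leaves $g$ unchanged and negates $r$. The same two cases therefore show that the answer is $O_{v',A^+}(x)$ at points typical for $(v',v)$.

*Step 4: one seller.* Suppose $\xi\le\delta/256$ and the average excess under $\mathcal D$ is at most $\epsilon$. The terms of (4) satisfy
$$\frac{4\lambda}m=\frac\lambda{64},\qquad2m\xi+2(m+1)\epsilon\le516\epsilon\le\frac\lambda{64},\qquad N(2\lambda\rho+\xi)\le\frac\lambda{64}.$$
Since $G=4\lambda/64$, it follows that $9NPT\theta\ge\lambda/64$. Using (8),
$$T\ge\frac{\delta}{2304P}\,e^{\rho n/128}\ge\frac{\delta}{2304P}\exp(2^{-34}d\delta/\epsilon). \tag{9}$$

*Step 5: many sellers.* Draw $k$ independent instance–cost pairs from $\mathcal D$. Run the given mechanism on the sum of the $k$ losses, with its exact oracle. The excess splits into a sum over sellers. Some seller $i$ therefore has average excess at most $\epsilon$.

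Build a single-seller mechanism that places its real seller in position $i$, draws the other $k-1$ pairs from $\mathcal D$, and simulates the given mechanism. Each simulated call uses one real call. The other blocks are answered exactly, so every valid single-seller instance produces a valid $k$-seller instance. The simulation thus inherits the truthfulness, payment and call bounds. Applying (9) proves part (a).

*Step 6: arbitrary payments.* If the given mechanism is truthful, so is the single-seller mechanism of Step 5. Its expected truthful profit then satisfies (2). Replace its payments by those of Lemma 1, which use only the allocation rule. The resulting mechanism is truthful, has $P=1$, and makes $2T$ calls. Applying (9) proves part (b). ∎

## B.3. Proof of Theorem 2

Take $\lambda=1/4$. Let $f_{v,A}\in\mathcal F_{\rm reg}$ have
$$\Sigma_j=\mathrm{diag}(1+Av_j/2,\ 1-Av_j/2).$$
With $s=1+\langle\mathbf 1,x\rangle$, we have
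$$f_{v,A}(x)=F(s,Az_v(x)),\qquad F(s,\zeta)=\frac1{s+\zeta/4}+\frac1{s-\zeta/4}.$$
The function $F$ is smooth on $[1,2]\times[-1,1]$. It satisfies $F_\zeta(s,0)=0$, and $F(s,\zeta)>F(s,0)$ for $\zeta\ne0$.

*Step 1: the gap.* At cost $c_{v,0}$, the data cost depends only on $s$. Every value of $s$ is attained by a constant vector, for which $z_v=0$. So $\mathrm{OPT}(c_{v,0})$ does not depend on $A$.

At cost $c_{v,1}=\frac12(\mathbf 1-v)$, let $\alpha_\pm=\frac1d\sum_{j:v_j=\pm1}x_j\in[0,\frac12]$. The objective is
$$F\big(1+\alpha_++\alpha_-,\ 2A(\alpha_+-\alpha_-)\big)+\alpha_- .$$
For $A=0$ it is strictly decreasing in $\alpha_+$. At $\alpha_+=\frac12$, its derivative in $\alpha_-$ is $1-2/s^2\ge1/9$. Its unique minimizer is therefore $(\frac12,0)$.

For $A=1$ the objective is at least as large everywhere, and strictly larger at $(\frac12,0)$. By compactness, its minimum is larger by some $G>0$. This two-variable problem does not involve $d$ or $v$, so (L3) holds with an absolute constant $G$.

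*Step 2: the oracles.* Let $J_{v,A}(x)$ be the exact value and gradient of $f_{v,A}$. Write $J_0=J_{v,0}$, which does not depend on $v$. Measure the distance between two such pairs by the larger of the value distance and the gradient distance.

The gradient is $F_s\mathbf 1+2AF_\zeta v$. By the properties of $F$ above, there is an absolute constant $C_0\ge1$ such that
$$|J_{v,A}(x)-J_0(x)|\le C_0|z_v(x)|$$
and
$$|J_{v,A}(x)-J_{v',A'}(x)|\le C_0\big(|A-A'|+\|v-v'\|\big).$$
Set
$$b=\frac{\delta}{6C_0},\qquad N=\Big\lceil\frac{3C_0}{\delta}\Big\rceil\le\frac{4C_0}{\delta},\qquad G_0=\min\{1,G/8\},\qquad\rho n=\lfloor G_0b^2n\rfloor.$$
If $C$ is large enough, then $\rho n\ge\max\{1,G_0b^2n/2\}$.

Let $O_{v,A}(x)$ equal $J_{v,A}(x)$ when $|z_v(x)|>2b$, and $J_0(x)$ otherwise. Its error is at most $2C_0b\le\delta$, and (L1) holds.

*Step 3: the bridge.* Use the loss $f_{v,A}$. Answer with $O_{v,A}$ at points typical for $(v,v')$, and with $O_{v',A^+}$ elsewhere. Since $\|v-v'\|=2\sqrt\rho\le2b$, the error is at most
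$$C_0(2b+1/N+2b)\le\delta.$$
For (L2), it remains to check points that are typical in both directions. At such a point, $|z_v+z_{v'}|\le2b$ and $|z_v-z_{v'}|\le2\rho\le2b$. Hence $|z_v|,|z_{v'}|\le2b$, and both oracles return $J_0$.

*Step 4: conclusion.* Take $m=\lceil8/G\rceil$ and $\epsilon_0=G/(16(m+1))$. Suppose $\xi\le a\delta$, where $a\le G/(8(2m+4C_0))$. Then each of
$$4\lambda/m,\qquad 2(m+1)\epsilon_0,\qquad(2m+N)\xi,\qquad2\lambda\rho N$$
is at most $G/8$. Lemma 3 gives $9NPT\theta\ge G/2$, so
$$T\ge\frac{G\delta}{144\,C_0P}\exp(G_0b^4n/4).$$
This proves (a) for sufficiently small $a$. Part (b) follows from Lemma 1, as in Step 6 of Appendix B.2. ∎

## B.4. Proof of Corollary 2

Let $a$ be as in Theorem 1, and put $\delta=(q+2)\epsilon\ln d/(ad)$. For large $d$, this value satisfies that theorem's hypotheses and $\delta\ge1/d$.

Suppose $B\le\delta^{-q}$. Then the mechanism never requests an error smaller than $\delta$, so one $\delta$-oracle validly answers all its calls. Each call costs at least $1$, so there are at most $B\le d^q$ calls. Theorem 1(b) requires at least $a\delta d^{q+2}\ge ad^{q+1}$ calls, a contradiction for large $d$. Hence $B>\delta^{-q}$. ∎

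# C. Omitted Proofs of the Upper Bounds

In Appendices C.1 and C.2 there is one seller, and we normalize $f(0)=0$. The function $t\mapsto\langle\nabla f(tx),x\rangle$ is nondecreasing, takes values in $[-1,1]$, and integrates to $f(x)$ over $[0,1]$. The Riemann sum (1) therefore satisfies
$$|\tilde f(x)-f(x)|\le\delta+2/M,\qquad|\tilde f(x)|\le1+\delta. \tag{10}$$

## C.1. Proof of Proposition 1

Run $t=\lceil9/\delta^2\rceil$ projected gradient steps from $0$, using the vectors $O(x)+c$ and step size $1/(3\sqrt t)$. These vectors have norm at most $3$, and $K$ has diameter $1$. The usual telescoping of squared distances bounds their average linear regret by $3/\sqrt t\le\delta$. Replacing them by true gradients adds at most $\delta$. By convexity, the average iterate $\bar x$ has excess at most $2\delta$.

Buy $\bar x$ and pay $1-\tilde f(\bar x)$, with $M=\lceil2/\delta\rceil$. By (10), truthful profit is at least $1-\mathrm{OPT}(c)-4\delta$. Any report earns at most $1-\mathrm{OPT}(c)+2\delta$. So the mechanism is $6\delta$-truthful. It is IR because $\mathrm{OPT}(c)\le0$ and $\delta\le1/4$. The payment bound follows from (10). ∎

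## C.2. Proof of Theorem 3(a)

Write $h=f+\langle c,\cdot\rangle-\mathrm{OPT}(c)$, and define $\tilde h$ in the same way from $\tilde f$. Let $x\in\Gamma$, and let $y$ lie in the closed cell of $x$. Then $|h(x)-h(y)|\le1/M$, so (10) gives
$$|\tilde h(x)-h(y)|\le\eta:=\delta+2/\beta. \tag{11}$$
Put $R=e^{\beta\eta}$ and $\omega(x)=e^{-\beta\tilde h(x)}$, so that $\nu_c\propto\omega$.

*Step 1: truthfulness.* The function
$$\Psi(c)=\frac1\beta\ln\sum_{x\in\Gamma}e^{-\beta(\tilde f(x)+\langle c,x\rangle)}$$
is convex, with gradient $-\mathbb E_{\nu_c}X$. It therefore satisfies (2). Lemma 1 gives truthfulness, ex-post IR and the payment bound.

*Step 2: efficiency.* Let $x^\star$ minimize $h$. By convexity, $h((y+x^\star)/2)\le h(y)/2$. A change of variables gives
$$\int_Ke^{-\beta h/2}\le2^d\int_Ke^{-\beta h}.$$
Comparing sums with integrals by (11),
$$\mathbb E_{\nu_c}e^{\beta\tilde h/2}=\frac{\sum_\Gamma e^{-\beta\tilde h/2}}{\sum_\Gamma e^{-\beta\tilde h}}\le R^{3/2}\,2^d .$$
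Jensen's inequality and one more use of (11) yield
$$\mathbb E\,h(X)\le4\eta+\frac{2d\ln2}\beta\le4\delta+\frac{10d}\beta\le\epsilon .$$

*Step 3: mixing.* Consider the following Metropolis chain $Q$ on $\Gamma$. With probability $1/2$ it stays put. Otherwise it proposes one of the $2d$ axis neighbors $x'$ uniformly. It accepts with probability $\min\{1,\omega(x')/\omega(x)\}$ if $x'\in\Gamma$, and rejects if not. This chain is lazy and reversible with respect to $\nu_c$.

Fix $S\subset\Gamma$. Apply Fact 2 to the density $e^{-\beta h}$ on $K$, whose ordinary Euclidean diameter is $\sqrt d$. Let $S_1$ be the union of the cells of $S$, and let $S_3$ be its outer neighborhood in $K$. Letting the width of this neighborhood tend to zero gives
$$\sum_{\substack{x\in S,\ x'\notin S\\\text{adjacent}}}\ \int_{\text{common facet}}e^{-\beta h}\ \ge\ \frac2{\sqrt d}\min\Big\{\int_{S_1}e^{-\beta h},\int_{K\setminus S_1}e^{-\beta h}\Big\}.$$
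By (11), each facet integral is at most $M^{1-d}R\min\{\omega(x),\omega(x')\}$. The integral over the cell of $x$ is at least $M^{-d}\omega(x)/R$. Hence
$$\sum_{\substack{x\in S,\ x'\notin S\\\text{adjacent}}}\min\{\omega(x),\omega(x')\}\ge\frac{2}{MR^2\sqrt d}\min\{\omega(S),\omega(\Gamma\setminus S)\}.$$
For adjacent points, $\omega(x)Q(x,x')=\min\{\omega(x),\omega(x')\}/(4d)$. The conductance is therefore at least
$$\Phi_0=\frac1{2MR^2d^{3/2}}.$$

By (10), $|\tilde f(x)+\langle c,x\rangle|\le3$, so $\min\nu_c\ge M^{-d}e^{-6\beta}$. Fix a starting point $x_0$ and let
$$t=\lceil2\Phi_0^{-2}(2d\ln M+6\beta)\rceil.$$
Fact 3 gives $Q^t(x_0,\cdot)\le(1+M^{-d})\nu_c$ pointwise.

*Step 4: exact sampling.* We use the decomposition of Göbel et al. (2024). By the last inequality,
$$\nu'=(M^d+1)\nu_c-M^dQ^t(x_0,\cdot)$$
is a probability distribution. With probability $M^d/(M^d+1)$, run the chain for $t$ steps and output its state. Otherwise, evaluate $\tilde f$ on all of $\Gamma$, compute $\nu'$, and sample from it.

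The output has law exactly $\nu_c$. The expected number of evaluations of $\tilde f$ is at most $t+2$. Each evaluation takes $M$ calls, and Algorithm 1 needs two samples. Since $R^4=e^{8+80d\delta/\epsilon}$, the total is
$$2M(t+2)\le\mathrm{poly}(d/\epsilon)\exp(80d\delta/\epsilon). \qquad ∎$$

## C.3. Proof of Theorem 3(b)

Let $L=\kappa\mu$. Comparing the gradients at $0$ and $\mathbf 1$ shows that $\mu\le2$. We may assume $\delta\ge\epsilon/(24\kappa^2d)$. Indeed, raising $\delta$ to this value keeps the oracle valid and changes the claimed bound by at most a constant factor.

*Step 1: a single-seller oracle.* For each seller $i$ define
$$F_i(y)=\min_{x_{-i}\in K^{k-1}}\ f(y,x_{-i})+\langle c_{-i},x_{-i}\rangle .$$
This function is convex. The minimizer $x^\star_{-i}(y)$ is unique and continuous in $y$, so the envelope theorem gives $\nabla F_i(y)=\nabla_if(y,x^\star_{-i}(y))$. Thus $F_i$ belongs to the single-seller class $\mathcal F$.

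To estimate $\nabla F_i(y)$, run projected gradient descent on $x_{-i}$ from $0$, using $O$ and step size $1/L$. An exact step contracts the distance to $x^\star_{-i}(y)$ by a factor $1-1/\kappa$. The oracle adds at most $\delta/L$ per step. After
$$t=\lceil\kappa\ln(2\kappa\sqrt k/\delta)\rceil$$
steps, the distance is at most $e^{-t/\kappa}\sqrt k+\delta/\mu\le\delta/L+\delta/\mu$.

Return block $i$ of $O$ at the final point. Its distance from $\nabla F_i(y)$ is at most $\delta+L(\delta/L+\delta/\mu)\le3\kappa\delta$. This defines a deterministic $3\kappa\delta$-oracle for $F_i$ that does not depend on seller $i$'s report.

*Step 2: the mechanism.* For each seller, run Algorithm 1 with this oracle and target $\epsilon/\kappa$. Part (a) applies because $3\kappa\delta\le\epsilon/(8\kappa)$. Seller $i$'s quantities and payment come only from its own run. Truthfulness, ex-post IR and the payment bound therefore follow from part (a). The total number of calls is at most
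$$k(t+1)\,\mathrm{poly}(\kappa d/\epsilon)\exp(240\kappa^2d\delta/\epsilon).$$

*Step 3: efficiency.* Let $h=f+\langle c,\cdot\rangle$, and let $x^\star$ minimize it on $K^k$. For $x\in K^k$ put
$$\ell_i=\langle\nabla_ih(x^\star),x_i-x_i^\star\rangle.$$
The feasible set is a product, so each such linear term is nonnegative at every feasible point. Smoothness gives
$$h(x)-h(x^\star)\le\kappa\sum_i\Big(\ell_i+\frac\mu2\|x_i-x_i^\star\|^2\Big).$$
Strong convexity, after dropping the nonnegative terms of the other blocks, gives
$$\ell_i+\frac\mu2\|x_i-x_i^\star\|^2\le\min_{y_{-i}}h(x_i,y_{-i})-h(x^\star).$$
The right side is the excess of $x_i$ in the single-seller problem with loss $F_i$ and cost $c_i$. At $x_i=X_i$, its expectation is at most $\epsilon/\kappa$. Summing over sellers gives $\mathbb E\,h(X)-h(x^\star)\le k\epsilon$. ∎
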